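\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\EV}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\I}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\hC}{\hat{C}}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\title{Full conformal classification with noisy labels:\\ exact coverage without sample splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper extends full conformal prediction to classification data whose labels have been corrupted by a known random mechanism. The prediction sets cover the true label with probability exactly $1-\alpha$, within every class and at every sample size. The clean data need only be exchangeable, and any symmetric learning algorithm may be trained on the same noisy sample that is used for calibration. The main theorem of Sesia, Wang and Tong, and its later refinements, require independent held-out data and inflate the coverage level by a term of order $n^{-1/2}$. Our method replaces that inflation with a short random walk, which cancels negatively weighted observations against positively weighted ones and refits the classifier as it goes. The resulting sets are close to those of the uncorrected plug-in rule when the learner is stable, and they converge to the oracle sets when it is consistent.
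\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

With correctly labeled data, conformal prediction needs very few assumptions. Its full version, applied within each class with randomized ties, has label-conditional coverage exactly $1-\alpha$ \cite{vovk}. The data only have to be exchangeable, and the classifier may be trained on all of them, however badly it overfits.

Labels are often noisy, for instance because they were randomized to protect privacy \cite{warner}. Sesia, Wang and Tong \cite{swt} showed how to cover the true label in this situation. Their main theorem (Theorem 2 in the arXiv version) gives label-conditional coverage of at least $1-\alpha$ when the contamination matrix is known. Under three further assumptions, their Theorem 3 bounds the excess coverage by $O(n_*^{-1/2})$ for a fixed number of classes, where $n_*$ is the size of the smallest class in the calibration sample.

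Three parts of the classical guarantee are lost in that result. The data must be i.i.d., they must be split between training and calibration, and the coverage is inflated. The discussion in \cite{swt} names full conformal inference as a direction for future work. The obstacle is that noise is corrected by averaging with weights of both signs, and such an average is unbiased only if the scores do not react to the noise. A classifier trained on the calibration labels can fit the noise. The resulting bias need not vanish as the sample grows.

\subsection{Preview of the results and outline}

We recover all three parts of the classical guarantee. The table compares our main result, Theorem~\ref{thm:main}, with that of \cite{swt}.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Sesia, Wang and Tong & Theorem~\ref{thm:main} \\
\midrule
Classifier & trained on separate data & may be trained on the whole sample \\
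Clean data & i.i.d. & exchangeable \\
Known noise law & $Y \mid \tY$, with $\tY \perp X \mid Y$ & $\tY \mid X,Y$ \\
Coverage in each class & between $1-\alpha$ and $1-\alpha+O(n_*^{-1/2})$ & exactly $1-\alpha$ \\
Conditions on the scores & needed for the upper bound & none \\
\bottomrule
\end{tabular}
\end{center}

The two results take different descriptions of the noise as known. Corollary~\ref{cor:M} therefore also gives exact coverage under precisely the hypotheses of \cite{swt}.

Exact coverage alone could be obtained by tossing a coin, so we also prove that the sets are informative. Theorem~\ref{thm:plug} bounds their distance from the plug-in sets, which carry no finite-sample correction. Theorem~\ref{thm:rates} deduces that they approach the oracle sets at the rate of the learner, up to a logarithm. For a pre-trained score, their coverage conditional on the data is within $O(n^{-1/2})$ of $1-\alpha$ on average.

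Section~\ref{sec:prelim} states the problem and shows why the plug-in rule fails. Section~\ref{sec:method} presents the method and its guarantees, and Section~\ref{sec:disc} discusses its limitations. The proofs are in the Appendix.

\subsection{Related work}

The closest work is \cite{swt} and its successors. Clarkson et al.\ \cite{clarkson}, Bortolotti et al.\ \cite{bortolotti} and Penso et al.\ \cite{penso} obtain other corrections for marginal coverage, which can be much smaller when there are many classes. They also use held-out i.i.d.\ data and corrections of order $n^{-1/2}$. Einbinder et al.\ \cite{einbinder} give conditions under which ignoring the noise is conservative. The bounds of Barber et al.\ \cite{barber} apply to full conformal prediction, but their coverage gap does not vanish at a fixed noise level.

Some recent results assume only exchangeability. Zheng et al.\ \cite{zheng} cover a latent variable with a known forward model by applying Markov's inequality to a split conformal set. This gives a one-sided marginal guarantee. Angelopoulos \cite{angelopoulos} controls non-monotone losses for symmetric algorithms, up to a term that measures the stability of the algorithm. In our results, stability affects how informative the sets are and plays no role in coverage. We know of no earlier noise-adaptive method with tight coverage for an arbitrary learner trained on the calibration labels.

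Several of our ingredients are known. Unbiased weights for noisy labels go back to \cite{warner,natarajan}. Proving validity by balancing leave-one-out errors on every augmented sample is standard \cite{vovk}, and Bai and Ramdas \cite{bai} use this balance constructively for nonnegative losses. Our walk is a randomized relative of the involution principle of Garsia and Milne \cite{garsia}, in which one alternates between two sign-reversing matchings until reaching an unmatched object. Our repair step uses the usual martingale decomposition of a function of independent signs.

\section{Preliminaries} \label{sec:prelim}

\subsection{Problem statement}

For $i \in [n+1]$, let $X_i$ be a feature vector, $Y_i \in [K]$ its true label and $\tY_i \in [K]$ its noisy label. We observe $\mathcal{D} = \{(X_i,\tY_i)\}_{i \le n}$ and $X_{n+1}$, and we want a prediction set $\hC(X_{n+1})$ for $Y_{n+1}$. Throughout, $\alpha \in (0,1)$ and $\beta = 1-\alpha$.

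\begin{assumption} \label{as:exch}
The clean pairs $(X_1,Y_1),\ldots,(X_{n+1},Y_{n+1})$ are exchangeable.
\end{assumption}

\begin{assumption} \label{as:noise}
Given all the clean pairs, the noisy labels are independent, and $\tY_i = l$ with probability $T_{lY_i}(X_i)$. For each $k \in [K]$, there are a known function $w_k$ with values in $[-1,1]$ and a constant $c_k>0$ such that, almost surely,
\begin{equation} \label{eq:weights}
\sum_{l=1}^K w_k(X_i,l)\, T_{lY_i}(X_i) = c_k \I{Y_i=k}.
\end{equation}
\end{assumption}

If the transition matrix $T(x)$ is known and has a uniformly bounded inverse, then \eqref{eq:weights} holds with $w_k(x,l) = c_k (T(x)^{-1})_{kl}$ for a small enough $c_k$. Our running example is randomized response, where $T_{ly} = (1-\epsilon)\I{l=y} + \epsilon/K$ with $\epsilon<1$. There we take $w_k(x,k)=1$ and $w_k(x,l) = -\epsilon/(K-\epsilon)$ for $l \ne k$.

\subsection{Signs, marks and learners}

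Each label is tested separately, so fix $k \in [K]$. We first round the weights at random. Independently for each $i$, let $W_i$ be the sign of $w_k(X_i,\tY_i)$ with probability $|w_k(X_i,\tY_i)|$, and let $W_i=0$ otherwise. Given the clean pairs, the $W_i$ are independent and
\begin{equation} \label{eq:unbiased}
\EV{W_i \mid (X_j,Y_j)_{j \le n+1}} = c_k \I{Y_i=k}.
\end{equation}
The \emph{mark} $Z_i$ of point $i$ is the symbol $\oplus$ if $W_i=1$, the symbol $\ominus$ if $W_i=-1$, and the noisy label $\tY_i$ if $W_i=0$. The classifier is trained on the marks.

\begin{definition}[Symmetric learner]
A symmetric learner is any measurable function $\hat{s}(x,z;\mathcal{B}) \in \mathbb{R}$ of a marked point $(x,z)$ and a multiset $\mathcal{B}$ of $n+1$ marked points. The score of point $i$ is $\hat{s}_i = \hat{s}(X_i,Z_i;\{(X_j,Z_j)\}_{j \le n+1})$.
\end{definition}

Small scores should indicate class $k$. The learner may also depend on an independent seed or on independent training data, which we condition on. Ties are broken by independent uniform variables, drawn once and regarded as part of the features.

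Under randomized response, $\oplus$ means exactly that $\tY_i=k$, and $\ominus$ implies that $\tY_i \neq k$. A one-versus-rest classifier thus loses nothing by seeing only the marks. For a multi-class classifier, an expected fraction of at most $\epsilon/(K-\epsilon)$ of the labels is coarsened to ``not $k$''.

\subsection{The plug-in rule and its failure} \label{sec:plug}

As in full conformal prediction, we add the test point to the sample, giving it the mark $\oplus$. The \emph{active} points are
\[
I = \{i \le n : W_i \ne 0\} \cup \{n+1\}, \qquad N = |I|.
\]
A \emph{configuration} $\sigma \in \{-1,1\}^I$ specifies the marks of the active points. The other marks never change. The observed configuration $\sigma^0$ has $\sigma^0_{n+1}=1$ and $\sigma^0_i = W_i$ otherwise. We write $\sigma^{+j}$ for $\sigma$ with its $j$-th sign set to $1$. For $B \subseteq I$, let $n_+(B)$ and $n_-(B)$ be the numbers of positive and negative points of $B$ in the current configuration. The \emph{surplus} is $d(\sigma) = \sum_{i \in I} \sigma_i$.

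By \eqref{eq:unbiased}, a sum of signs estimates a count of true members of class $k$, up to the factor $c_k$. This suggests the following version of the debiased quantile of \cite{swt}. Suppose $d(\sigma)>0$. Train the learner on configuration $\sigma$ and sort $I$ by increasing score. Draw $J \in \{\lfloor \beta d(\sigma) \rfloor, \lceil \beta d(\sigma) \rceil\}$ with mean $\beta d(\sigma)$, and let
\begin{equation} \label{eq:A}
A(\sigma) = \text{the shortest initial segment of $I$ whose signs sum to $J$}.
\end{equation}
This segment exists, possibly empty, because the partial sums go from $0$ to $d(\sigma)$ in steps of $\pm 1$. If $d(\sigma) \le 0$, put $A(\sigma)=I$. The \emph{plug-in} prediction set $\hC^{\mathrm{plug}}(X_{n+1})$ contains $k$ when $n+1 \in A(\sigma^0)$.

This rule is not valid. Take i.i.d.\ data and a learner that memorizes, giving score $0$ to the points marked $\oplus$ and score $1$ to the rest. Then $A(\sigma^0)$ consists of $J$ randomly chosen positive points. The coverage therefore tends to $\beta(1-r)$, where $r = \P{W_1=-1}/\P{W_1=1}$. Under randomized response with two balanced classes and $\epsilon=0.2$, we have $r=1/9$, so a nominal $90\%$ becomes $80\%$. No vanishing correction of the level can fix this.

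\section{General methodology} \label{sec:method}

\subsection{Exact coverage without sample splitting}

\subsubsection{The cancellation walk}

Let $\varphi_i$ be the probability that a method would accept label $k$ if $i$ were the test point. Exact coverage will follow from \eqref{eq:unbiased} if, in every configuration,
\begin{equation} \label{eq:balance}
\sum_{i \in I} \sigma_i (\varphi_i - \beta) = 0.
\end{equation}
The segment $A(\sigma)$ seems designed to achieve this. However, a negative point $j$ is marked $\oplus$ when it becomes the test point. Its decision is thus made in configuration $\sigma^{+j}$, where the scores may be entirely different. Our remedy is to let a positive point copy the final decision of $j$, whatever that decision is. The two terms then cancel in \eqref{eq:balance}. Since $j$ may in turn copy another point, this defines a walk.

The walk uses the learner only when the surplus is at least
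\[
h = 2 + 2\sqrt{N \log(N/\kappa)}, \qquad \text{where } \kappa = \min\{\alpha,\beta\}.
\]

\begin{algo}[Cancellation walk] \label{alg:walk}
The input is a configuration $\sigma$ and a point $i \in I$ with $\sigma_i=1$. Repeat the following, with fresh randomness in each round.
\begin{enumerate}
\item If $d(\sigma) \ge h$, draw $A(\sigma)$ as in \eqref{eq:A} and set $v = \I{i \in A(\sigma)}$. Let the \emph{cell} $B$ be whichever of $A(\sigma)$ and $I \setminus A(\sigma)$ contains $i$.
\item If $0 < d(\sigma) < h$, draw $v \sim \mathrm{Bernoulli}(\beta)$ and let $B=I$.
\item If $d(\sigma) \le 0$, stop and return a $\mathrm{Bernoulli}(\beta)$ variable.
\item With probability $1 - n_-(B)/n_+(B)$, stop and return $v$. Otherwise, choose a negative point $j \in B$ uniformly and move from $(\sigma,i)$ to $(\sigma^{+j},j)$.
\end{enumerate}
\end{algo}

The signs in a cell have a nonnegative sum, so Step 4 is well defined. Each move removes a negative sign, so there are at most $N$ rounds. In large samples the surplus is of order $N$, and Steps 2 and 3 are almost never used.

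\subsubsection{The repair step}

Cancellation requires enough positive points. We will see that the walk satisfies \eqref{eq:balance} except when $d(\sigma) \in \{-1,0\}$, where a very small error remains. A rarely used step removes it. Define
\begin{equation} \label{eq:constants}
q = \prod_{\substack{0<d<h,\ d \le N \\ d \equiv N \ (\mathrm{mod}\ 2)}} \frac{N-d}{N+d},
\qquad \eta = \lceil N/2 \rceil\, q,
\qquad \theta = \frac{\eta}{\eta+\kappa}.
\end{equation}
Lemma~\ref{lem:theta} shows that $\theta \le 1/N$. If $h>N$, then $q=\theta=0$. If $h \le N$, define the \emph{forced walk} from a configuration with surplus $-1$ or $0$ as follows. Flip uniformly chosen negative signs, one at a time, until the surplus is at least $h$. Then run Algorithm~\ref{alg:walk} from the resulting configuration and the last flipped point.

\begin{algo}[Full conformal classification with noisy labels] \label{alg:main}
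For each $k \in [K]$, draw the marks and form $I$ and $\sigma^0$. Then proceed in one of two ways.
\begin{enumerate}
\item With probability $1-\theta$, run Algorithm~\ref{alg:walk} from $(\sigma^0,n+1)$, and accept $k$ if it returns $1$.
\item With probability $\theta$, order $I$ uniformly at random. Let $\sigma'$ agree with $\sigma^0$ on the points that precede $n+1$, and have independent fair signs elsewhere, including at $n+1$. If $d(\sigma') \notin \{-1,0\}$, accept $k$ with probability $\beta$. Otherwise, let $v^*$ be the output of the forced walk from $\sigma'$, and accept $k$ with probability $\beta + \kappa\,\sigma'_{n+1}(v^*-\beta)$.
\end{enumerate}
The output $\hC(X_{n+1})$ is the set of accepted labels.
\end{algo}

\subsubsection{The coverage guarantee}

\begin{theorem} \label{thm:main}
Suppose Assumptions~\ref{as:exch} and~\ref{as:noise} hold. For every $n$, every $\alpha \in (0,1)$ and every symmetric learner, the output of Algorithm~\ref{alg:main} satisfies
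\[
\P{Y_{n+1} \in \hC(X_{n+1}) \mid Y_{n+1}=k} = 1-\alpha
\]
for each $k \in [K]$ with $\P{Y_{n+1}=k}>0$. In particular, its marginal coverage is $1-\alpha$.
\end{theorem}

The probability includes the randomness of the algorithm. The theorem applies to the memorizing learner of Section~\ref{sec:plug}. It also applies to a fixed finite population from which the test point is drawn uniformly, even if class $k$ has a single member.

\subsection{Exact coverage when only the reverse matrix is known}

The matrix assumed known in \cite{swt} is $M_{ly} = \mathbb{P}[Y=y \mid \tY=l]$, with inverse $V$. It determines $T$ only if the frequencies of the noisy labels are known too. We can make these frequencies known by resampling.

Let $n_l$ be the number of calibration points with noisy label $l$, let $n_* = \min_l n_l$, and let $\|V_k\|_1 = \sum_l |V_{kl}|$. Draw $L_1,\ldots,L_{n_*}$ independently, with $\P{L_t=l} = |V_{kl}|/\|V_k\|_1$. For each $t$, select the first unused calibration point whose noisy label is $L_t$. No class can run out of points.

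\begin{corollary} \label{cor:M}
Suppose the triples $(X_i,Y_i,\tY_i)$ are i.i.d., $\tY$ is independent of $X$ given $Y$, and $M$ is known and invertible. Let the score be trained on separate data. For each $k$, run Algorithm~\ref{alg:main} on the $n_*$ selected points with $w_k(x,l) = \operatorname{sign}(V_{kl})$. Then $\mathbb{P}[Y_{n+1} \in \hC(X_{n+1}) \mid Y_{n+1}=k] = 1-\alpha$ for all $k \in [K]$.
\end{corollary}

These are the hypotheses of Theorem 2 in \cite{swt}. The excess coverage allowed by their Theorem 3 is replaced by zero, and its three additional assumptions are not needed.

\subsection{Informativeness and computational cost}

In this section $\alpha \le 1/2$ and the label $k$ is fixed.

\subsubsection{Comparison with the plug-in rule}

We couple $\hC$ and $\hC^{\mathrm{plug}}$ by using the same marks and the same draw of $A(\sigma^0)$. Fix an integer $m \ge 1$ and a number $\Lambda \ge 1$, which are used only in the analysis. Call a configuration \emph{regular} if
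\[
d(\sigma) \ge \max\{h, m/\alpha\} \quad \text{and} \quad n_-(I) \le (\Lambda-1) m,
\]
and let $G$ be the event that $\sigma^0$ is regular. We measure instability by the expected number of negative points whose own plug-in decision changes when their sign is flipped:
\[
\Delta(\sigma) = \sum_{j : \sigma_j=-1} \P{j \in A(\sigma) \sd A(\sigma^{+j})}.
\]
Here $\sd$ is the symmetric difference, and the probability is over the two independent draws of $J$.

\begin{theorem} \label{thm:plug}
Suppose Assumption~\ref{as:noise} holds, with any joint law for the clean pairs. From a regular configuration, the walk trains the learner at most $\Lambda$ times in expectation. Moreover,
\[
\P{k \in \hC(X_{n+1}) \sd \hC^{\mathrm{plug}}(X_{n+1})} \le \P{G^c} + \frac{1}{m} + \mathcal{R},
\]
where $\mathcal{R}$ may be taken to be any of the following.
\begin{enumerate}
\item[(a)] $\mathcal{R} = \Lambda \delta \log(e/\delta)$ with $\delta = \min\{1, \EV{\Delta(\sigma^0)\, \I{G}}/m\}$.
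\item[(b)] $\mathcal{R} = \Lambda \delta \log(e/\delta)$ with $\delta = \min\{1, \EV{|A(\sigma^0) \sd (S \cap I)|\, \I{G}}/m\}$, for any set $S \subseteq [n+1]$ determined by the clean pairs.
\item[(c)] $\mathcal{R} = 6\Lambda^2 \bigl(\sum_{i \le n} \P{W_i=-1}\bigr)^{1/2}/m$, if the score is a fixed function of the features.
\end{enumerate}
\end{theorem}

Part (a) says that exact coverage changes few decisions when the learner is stable on average. Part (b) does not mention stability: if the plug-in decisions are close to those of some reference rule, the walk rarely changes them. The test point may have any distribution. The bounds therefore also control the inclusion of wrong labels, which determines the size of the set.

For i.i.d.\ data with balanced classes under randomized response, $n_-(I)/d(\sigma^0)$ converges to a limit of at most $\epsilon/(1-\epsilon)$. Hence any $\Lambda > 1+\epsilon/\{\alpha(1-\epsilon)\}$ gives $\P{G} \to 1$, for a suitable $m$ proportional to $n$. With $\alpha=\epsilon=0.1$, we may take $\Lambda=2.2$, whatever the number of classes.

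\subsubsection{Comparison with the oracle}

Now let the clean pairs be i.i.d., and put $\mu = \EV{W_1} = c_k \P{Y=k} > 0$. Let $s$ be a fixed function such that $s(X)$ has a continuous distribution, and let $F$ be the distribution function of $s(X)$ given $Y=k$. An oracle who knew $s$ and $F$ would accept $k$ at $x$ when $F(s(x)) \le \beta$.

\begin{theorem} \label{thm:rates}
Suppose the clean pairs are i.i.d.\ and Assumption~\ref{as:noise} holds.
\begin{enumerate}
\item[(a)] Suppose the score is $s$ itself. There are a constant $C$, depending only on $\alpha$ and $\mu$, and a function $\zeta \ge 0$ of the first $n$ marked points, such that $\EV{\zeta} \le C/\sqrt{n}$ and, for every $x$,
\[
\P{\, \mathbb{I}[k \in \hC(x)] \ne \I{F(s(x)) \le \beta} \ \text{ and } \ |F(s(x))-\beta| > \zeta \,} \le \frac{C}{\sqrt{n}}.
\]
Consequently,
\[
\EV{\, \left| \mathbb{P}[Y_{n+1} \in \hC(X_{n+1}) \mid Y_{n+1}=k, \mathcal{D}] - (1-\alpha) \right| \,} \le \frac{3C}{\sqrt{n}}.
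\]
\item[(b)] Suppose $s(X)$ has a bounded density, $F(\tau)=\beta$, and $F$ has a density bounded away from zero near $\tau$. Let $\gamma_n \in [n^{-1/2},1]$. Suppose that, with probability at least $1-\gamma_n$, the scores trained on $\sigma^0$ satisfy $|\hat{s}_i - s(X_i)| \le \gamma_n$ for $i=n+1$ and for all but $n\gamma_n$ of the other active points. Then, with $C$ independent of $n$ and of the learner,
\[
\P{\, \mathbb{I}[k \in \hC(X_{n+1})] \ne \I{s(X_{n+1}) \le \tau} \,} \le C \gamma_n \log(e/\gamma_n).
\]
\end{enumerate}
\end{theorem}

Part (a) also holds in the setting of Corollary~\ref{cor:M}, with $n_*$ in place of $n$ and $\mu = 1/\|V_k\|_1$. Exact coverage thus comes with fluctuations of order $n_*^{-1/2}$, which is the order of the correction in \cite{swt}. Summing part (b) over the labels bounds the expected number of labels on which our set differs from the oracle set.

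\section{Discussion} \label{sec:disc}

Under known label noise, the guarantee of full conformal prediction survives intact: coverage is exact within each class, for exchangeable data and any symmetric learner.

When $T$ does not depend on the features, the existence of the weights in \eqref{eq:weights} is necessary for Theorem~\ref{thm:rates}. Indeed, suppose the $k$-th unit vector is not in the row space of $T$. Then $Tu=0$ for some $u$ with $u_k \ne 0$, and $\sum_y u_y=0$ because the columns of $T$ sum to one. Let $X$ be uniform on $[0,1]$, and let $\P{Y=y \mid X=x} = 1/K \pm t u_y(2x-1)$ for a small $t>0$. The two choices of sign give the same law of $(X,\tY)$, but different $\beta$-quantiles of $X$ in class $k$. No method can approach the oracle for the score $s(x)=x$ under both.

The method has limitations. It is randomized, and its sets need not be nested in $\alpha$. Like other full conformal methods, it retrains the classifier for each test point and label. The learner sees the marks, which hide more of the noisy labels when the noise is strong. When only $M$ is known, Corollary~\ref{cor:M} still uses a separate training sample. We have not optimized the constants or evaluated the method empirically. Finally, we have not treated contamination matrices that are known only up to a confidence region, as in Section 3.2 of \cite{swt}. Extending the cancellation walk to that setting is an open problem.

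\appendix
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Mathematical proofs}

\subsection{Exact coverage}

In the next two lemmas, fix the features, a nonempty set $I$ of active points, and the marks outside $I$. For $i \in I$, let $\psi_i(\sigma)$ be the probability that the walk from $(\sigma^{+i},i)$ returns $1$. Let $\varphi_i(\sigma)$ be the probability that Algorithm~\ref{alg:main} accepts $k$ when $i$ is the test point and the other active points have the signs in $\sigma$. Neither quantity depends on $\sigma_i$. The active set, and hence $N$, $h$, $q$ and $\theta$, is the same for every choice of $i \in I$. Define
\[
R(\sigma) = \sum_{i \in I} \sigma_i \left( \psi_i(\sigma)-\beta \right).
\]

\begin{lemma} \label{lem:walk}
We have $R(\sigma)=0$ unless $d(\sigma) \in \{-1,0\}$ and $q>0$. In that case $R(\sigma) = -\eta\,(\psi^*(\sigma)-\beta)$, where $\psi^*(\sigma)$ is the probability that the forced walk from $\sigma$ returns $1$.
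\end{lemma}

\begin{proof}
Suppose first that $d(\sigma)>0$. The law of the partition into cells in the first round is the same for every positive starting point. Condition on this partition, and sum over the positive starting points in a cell $B$. The probabilities of stopping add up to $n_+(B)-n_-(B)$. The probabilities of moving to a given negative point $j \in B$ add up to one, and after that move the walk returns $1$ with probability $\psi_j(\sigma)$. A cell without positive points is empty and contributes nothing.

Now sum over the cells and average over the partition. The probabilities of stopping at once with $v=1$ add up to $\EV{J} = \beta d(\sigma)$ if $d(\sigma) \ge h$. They also add up to $\beta d(\sigma)$ if $d(\sigma)<h$. Therefore
\[
\sum_{i:\sigma_i=1} \psi_i(\sigma) = \beta d(\sigma) + \sum_{j:\sigma_j=-1} \psi_j(\sigma),
\]
which says that $R(\sigma)=0$.

If $d(\sigma) \le -2$, then $d(\sigma^{+i}) \le 0$ for all $i$. Every $\psi_i(\sigma)$ equals $\beta$, and again $R(\sigma)=0$.

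Finally, let $d(\sigma) \in \{-1,0\}$. Then $\psi_i(\sigma)=\beta$ for positive $i$, and there are $\lceil N/2 \rceil$ negative points. Choose one of them, $j$, uniformly, and start the walk from $(\sigma^{+j},j)$, where the surplus is $1$ or $2$. While the surplus $d$ is below $h$, the walk moves with probability $(N-d)/(N+d)$, to a uniformly chosen negative point. With probability $1-q$ it thus stops below $h$ and returns a $\mathrm{Bernoulli}(\beta)$ variable. Conditionally on the complementary event, it has the law of the forced walk. So the average of $\psi_j(\sigma)-\beta$ over the negative points is $q(\psi^*(\sigma)-\beta)$, or zero if $q=0$.
\end{proof}

\begin{lemma} \label{lem:balance}
For every configuration, $\sum_{i \in I} \sigma_i(\varphi_i(\sigma)-\beta) = 0$.
\end{lemma}

\begin{proof}
If $q=0$, then $\varphi_i=\psi_i$ and Lemma~\ref{lem:walk} applies. Suppose $q>0$. Let $g_i(\sigma) = \EV{\sigma'_i R(\sigma')}$, where $\sigma'$ is drawn as in Step 2 of Algorithm~\ref{alg:main}, with $(\sigma,i)$ in place of $(\sigma^0,n+1)$. By Lemma~\ref{lem:walk}, that step accepts with probability $\beta - (\kappa/\eta) g_i(\sigma)$. Since $\theta\kappa/\eta = 1-\theta$,
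\[
\varphi_i(\sigma)-\beta = (1-\theta)\left( \psi_i(\sigma) - \beta - g_i(\sigma) \right).
\]
It remains to show that $\sum_i \sigma_i g_i(\sigma) = R(\sigma)$.

Fix an ordering $i_1,\ldots,i_N$ of $I$. Let $R_t$ be the mean of $R$ when the signs at $i_1,\ldots,i_t$ are those of $\sigma$ and the others are independent and fair. Then $R_N = R(\sigma)$. Also $R_0=0$, because $\psi_i$ does not depend on the $i$-th sign. Any function $f$ of one sign satisfies $f(a) = \EV{f(\xi)} + a\,\EV{\xi f(\xi)}$, where $\xi$ is a fair sign. Hence
\[
R_t - R_{t-1} = \sigma_{i_t}\, \EV{\sigma'_{i_t} R(\sigma')},
\]
where $\sigma'$ agrees with $\sigma$ at $i_1,\ldots,i_{t-1}$ and has independent fair signs elsewhere. Sum over $t$ and average over the ordering.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the analysis, generate $W_{n+1}$ and $Z_{n+1}$ from the unobserved $\tY_{n+1}$, in the same way as for the other points. The triples $(X_i,Y_i,Z_i)$, $i \in [n+1]$, are then exchangeable.

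Given the features and marks, the acceptance probability of Algorithm~\ref{alg:main} is a function $\Phi$ of the test feature and the multiset of the other marked points. Put $\Phi_i = \Phi(X_i,\{(X_j,Z_j)\}_{j \ne i})$. Lemma~\ref{lem:balance}, applied with $I = \{i \in [n+1] : W_i \ne 0\}$ and $\sigma_i=W_i$, gives
\[
\sum_{i=1}^{n+1} W_i(\Phi_i-\beta) = 0.
\]
This is trivially true if $I$ is empty. The summands are bounded and identically distributed, so each has mean zero. Given the clean pairs, $W_{n+1}$ is independent of $Z_1,\ldots,Z_n$, and hence of $\Phi_{n+1}$. By \eqref{eq:unbiased},
\[
0 = \EV{W_{n+1}(\Phi_{n+1}-\beta)} = c_k\, \EV{\I{Y_{n+1}=k}(\Phi_{n+1}-\beta)}.
\]
Dividing by $c_k \P{Y_{n+1}=k}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:M}]
Condition on the training data and on the noisy calibration labels. Write $\pi_l = |V_{kl}|/\|V_k\|_1$, and let $P_y$ be the law of $X$ given $Y=y$. Given $L_1,\ldots,L_{n_*}$, the selected pairs are independent, and the $t$-th has the law of $(X,Y)$ given $\tY=L_t$. The selected triples are thus i.i.d.\ from the law $P'$ under which $\tY \sim \pi$, the label $Y$ is drawn from row $\tY$ of $M$, and $X \sim P_Y$.

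Under $P'$, class $y$ has probability $\rho'_y = \sum_l \pi_l M_{ly}$, and $\rho'_k>0$ because $(VM)_{kk}=1$. Also $\tY$ is independent of $X$ given $Y$, with transition probabilities $T'_{ly} = \pi_l M_{ly}/\rho'_y$ whenever $\rho'_y>0$. For such $y$,
\[
\sum_l \operatorname{sign}(V_{kl})\, T'_{ly} = \frac{(VM)_{ky}}{\|V_k\|_1\, \rho'_y} = \frac{\I{y=k}}{\|V_k\|_1\, \rho'_k}.
\]
So \eqref{eq:weights} holds for class $k$, with $c_k\rho'_k = 1/\|V_k\|_1$. The proof of Theorem~\ref{thm:main} uses \eqref{eq:weights} for this class only. It gives coverage $1-\alpha$ for an independent test point from $P'$, conditionally on its label being $k$. The feature vector of such a point has law $P_k$, as does $X_{n+1}$ given $Y_{n+1}=k$.
\end{proof}

\subsection{Comparison with the plug-in rule}

\begin{lemma} \label{lem:theta}
The constant in \eqref{eq:constants} satisfies $\theta \le 1/N$.
\end{lemma}

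\begin{proof}
We may assume $h \le N$. The product defining $q$ then has at least $h/2-1$ factors, so its values of $d$ sum to at least $(h/2-1)^2 = N\log(N/\kappa)$. Since $(N-d)/(N+d) \le e^{-2d/N}$, we get $q \le (\kappa/N)^2$. Hence $\theta \le Nq/\kappa \le 1/N$.
\end{proof}

\begin{lemma} \label{lem:atoms}
Let $Q$ be a sum of independent Bernoulli variables, each with mean at most $1/2$, and let $\lambda = \EV{Q}$. Then $\P{Q=a} \le \sqrt{2/(1+\lambda)}$ for every $a$.
\end{lemma}

\begin{proof}
The claim is trivial if $\lambda \le 1$. The variance $\nu$ of $Q$ is at least $\lambda/2$. For $|t| \le \pi$, the characteristic function of $Q$ has modulus at most $\exp(-2\nu\sin^2(t/2)) \le \exp(-\lambda t^2/\pi^2)$. Fourier inversion gives $\P{Q=a} \le \sqrt{\pi/(4\lambda)}$, which is at most $\sqrt{2/(1+\lambda)}$ when $\lambda \ge 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plug}]
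Flipping a negative sign preserves regularity. In a regular configuration, the signs in each cell sum to at least $\lfloor \alpha d(\sigma) \rfloor \ge m$. Hence $n_+(B) \ge m$, and each round stops with probability at least $m/(m+n_-(I)) \ge 1/\Lambda$. This bounds the expected number of fits. It also shows that the walk makes at least $t$ moves with probability at most $(1-1/\Lambda)^t$.

On $G$ we have $N \ge m$, so the repair step has probability at most $1/m$. Otherwise, the first value of $v$ in the walk is the plug-in decision. It therefore suffices to bound by $\mathcal{R}$ the probability that $G$ holds and $v$ changes during the walk from $(\sigma^0,n+1)$.

Let $\mathcal{G}$ be generated by the clean pairs, the set $I$ and the marks outside $I$. Given $\mathcal{G}$, the signs $\sigma^0_j$ are independent. By \eqref{eq:unbiased}, $p_j = \mathbb{P}[\sigma^0_j=-1 \mid \mathcal{G}] \le 1/2$, and $p_{n+1}=0$. The conditional law $P$ of $\sigma^0$ thus satisfies
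\begin{equation} \label{eq:monotone}
P(\sigma) \le P(\sigma^{+j}) \qquad \text{for all } \sigma \text{ and } j.
\end{equation}

\emph{Part (a).} Let $a_t(\sigma,i)$ be the probability, given $\mathcal{G}$, that $G$ holds and the walk is at $(\sigma,i)$ after $t$ moves. This is zero unless $\sigma$ is regular. Fix a regular $\sigma$, a possible value of $A(\sigma)$, and a negative point $j$ with cell $B$. We claim that
\begin{equation} \label{eq:flow}
\frac{1}{n_+(B)} \sum_{i \in B : \sigma_i=1} a_t(\sigma,i) \le \frac{P(\sigma)}{m} \qquad \text{for all } t \ge 0.
\end{equation}
For $t=0$, only $i=n+1$ contributes, and $n_+(B) \ge m$. Suppose the claim holds at time $t$. The state $(\sigma^{+j},j)$ can be entered only from configuration $\sigma$, and $a_{t+1}(\sigma^{+j},j)$ is the average of the left side of \eqref{eq:flow} over $A(\sigma)$. By \eqref{eq:monotone}, it is at most $P(\sigma^{+j})/m$. Thus $a_{t+1}(\sigma,i) \le P(\sigma)/m$ for every state, which implies \eqref{eq:flow} at time $t+1$.

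Points $i$ and $j$ share a cell, so a move from $(\sigma,i)$ to $(\sigma^{+j},j)$ changes $v$ exactly when $j \in A(\sigma) \sd A(\sigma^{+j})$. These two segments are drawn with fresh randomness. By \eqref{eq:flow}, the conditional probability that $G$ holds and move $t+1$ changes $v$ is at most
\[
\frac{1}{m} \sum_{\sigma \text{ regular}} P(\sigma) \Delta(\sigma).
\]
If $\delta=1$, there is nothing to prove. Otherwise the last display has expectation $\delta$. For every integer $L \ge 0$, the probability of a change is then at most $L\delta + e^{-(L+1)/\Lambda}$. Taking $L = \lfloor \Lambda \log(1/\delta) \rfloor$, or $L \to \infty$ if $\delta=0$, gives the bound $\Lambda\delta\log(e/\delta)$.

\emph{Part (b).} Let $b_j(\sigma)$ be the probability, over the draw of $J$, that $j \in A(\sigma) \sd S$. The set $S$ is $\mathcal{G}$-measurable. The triangle inequality and \eqref{eq:monotone} give
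\[
\sum_{\sigma \text{ regular}} P(\sigma)\Delta(\sigma)
\le \sum_{\sigma \text{ regular}} \ \sum_{j:\sigma_j=-1} \left\{ P(\sigma) b_j(\sigma) + P(\sigma^{+j}) b_j(\sigma^{+j}) \right\}
\le \sum_{\sigma \text{ regular}} P(\sigma) \sum_{j \in I} b_j(\sigma).
\]
The last step holds because $(\sigma,j) \mapsto (\sigma^{+j},j)$ is injective, preserves regularity and makes $j$ positive. So the $\delta$ of part (a) is at most that of part (b). The function $\delta\log(e/\delta)$ is increasing on $[0,1]$, and the claim follows.

\emph{Part (c).} The order of $I$ is now fixed given $\mathcal{G}$. Let $H_j(\sigma)$ be the largest sum of signs over the initial segments that end before $j$, including the empty one. Then $j \in A(\sigma)$ if and only if $H_j(\sigma)<J$. The function $H_j$ is nondecreasing in $\sigma$, and depends only on the signs before $j$. Write $\sigma^t$, $J_t$ and $A_t$ for the configuration, integer and segment after $t$ moves, and put $d_0 = d(\sigma^0)$. Each move raises $\beta d$ by $2\beta \ge 1$, so $J_0 \le J_1 \le \cdots$.

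If $v=1$ after $t$ moves, the next flipped point $j$ satisfies $H_j(\sigma^{t+1}) = H_j(\sigma^t) < J_t \le J_{t+1}$. Hence $v$ remains equal to $1$.

Suppose instead that $v$ starts at $0$ and first changes at move $t$, which flips $j$. We claim that the first $t$ flipped points lie outside $A_0$. Indeed, if the first $t'<t$ of them do, then the signs on $A_0$ are unchanged and $J_{t'} \ge J_0$, so $A_0 \subseteq A_{t'}$. The next point is chosen outside $A_{t'}$, which proves the claim by induction. It follows that $H_j(\sigma^0) \ge J_0$. Since $v$ changes, we also have $H_j(\sigma^0) \le H_j(\sigma^t) < J_t$. As $H_j$ is an integer, $j$ belongs to
\[
U_t = \left\{ j : \sigma^0_j=-1, \ \ \beta d_0 - 1 < H_j(\sigma^0) < \beta(d_0+2t) \right\}.
\]
In any round, a given negative point is chosen with probability at most $1/m$. Given $\mathcal{G}$ and a regular $\sigma^0$, the first change therefore occurs at move $t$ with probability at most $(1-1/\Lambda)^{t-1}|U_t|/m$.

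To bound $|U_t|$, condition on $\mathcal{G}$ and on the signs up to and including $j$. This fixes $H_j(\sigma^0)$. The event $j \in U_t$ then confines $d_0$ to an open interval of length $2t+1/\beta \le 2t+2$. This leaves at most $t+1$ values for the number of negative points after $j$. Let $\lambda_j$ be the sum of $p_i$ over the points after $j$, and let $\lambda = \sum_{j \in I} p_j$. By Lemma~\ref{lem:atoms},
\[
\EV{|U_t| \mid \mathcal{G}} \le \sqrt{2}\,(t+1) \sum_{j \in I} \frac{p_j}{\sqrt{1+\lambda_j}}
\le \sqrt{2}\,(t+1) \sum_{j \in I} \int_{\lambda_j}^{\lambda_j+p_j} \frac{dx}{\sqrt{x}}
\le 3(t+1)\sqrt{\lambda}.
\]
Finally, $\sum_{t \ge 1}(t+1)(1-1/\Lambda)^{t-1} = \Lambda^2+\Lambda \le 2\Lambda^2$, and $\EV{\lambda} = \sum_{i \le n} \P{W_i=-1}$. Jensen's inequality gives the stated bound.
\end{proof}

\subsection{Comparison with the oracle}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
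The constant $C$ may change from line to line. By enlarging it, we may assume that $n$ is large. Take $m = \lfloor \alpha\mu n/2 \rfloor$ and $\Lambda = 1+n/m$, so that $\Lambda \le C$. Since $h = O(\sqrt{n\log n})$, the event $G$ holds whenever $\sum_{i \le n} W_i \ge \mu n/2$. Hoeffding's inequality gives $\P{G^c} \le e^{-\mu^2 n/8}$. Define
\[
D(t) = \sum_{i \le n} W_i\, \I{s(X_i) \le t}, \qquad \Gamma = \sup_t |D(t) - n\mu F(t)|.
\]
By \eqref{eq:unbiased}, $\EV{D(t)} = n\mu F(t)$. The DKW inequality \cite{massart} states that the empirical distribution function of $n$ i.i.d.\ variables is uniformly within $u$ of its mean with probability at least $1-2e^{-2nu^2}$. Apply it to the variables that equal $s(X_i)$ if $W_i=1$ and $+\infty$ otherwise, and likewise for $W_i=-1$. This gives $\EV{\Gamma} \le C\sqrt{n}$. On $G$, the integer $J$ drawn at $\sigma^0$ satisfies
\begin{equation} \label{eq:J}
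|J - \beta n\mu| \le \Gamma+2.
\end{equation}

\emph{Part (a).} Fix $X_{n+1}=x$ and work on $G$. Almost surely there are no ties. If $n+1 \in A(\sigma^0)$, then $n\mu F(s(x)) - \Gamma \le D(s(x)) < J$. If $n+1 \notin A(\sigma^0)$, then some partial sum before the test point equals $J$, so $J \le n\mu F(s(x)) + \Gamma$. By \eqref{eq:J}, the plug-in rule agrees with the oracle whenever
\[
|F(s(x))-\beta| > \zeta, \qquad \text{where } \zeta = \frac{2\Gamma+2}{n\mu}.
\]
Theorem~\ref{thm:plug}(c) now gives the first bound. Given $Y_{n+1}=k$, the variable $F(s(X_{n+1}))$ is uniform and independent of $(\mathcal{D},\zeta)$. So the oracle has coverage $\beta$ given $\mathcal{D}$, and it disagrees with $\hC$ with probability at most $C/\sqrt{n} + 2\EV{\zeta}$. This gives the second bound.

\emph{Part (b).} Let $\bar{F}$ be the marginal distribution function of $s(X)$, which is Lipschitz. For all $t$,
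\begin{equation} \label{eq:compare}
|\bar{F}(t) - \bar{F}(\tau)| \le C\,|F(t)-\beta|.
\end{equation}
Near $\tau$ this follows from the density bounds, and elsewhere $|F(t)-\beta|$ is bounded away from zero. Put
\[
\bar{\Gamma} = \sup_t \Bigl| \sum_{i \le n} \I{s(X_i) \le t} - n\bar{F}(t) \Bigr|,
\qquad u = \gamma_n + \frac{\Gamma+\bar{\Gamma}}{n}.
\]
Then $u \ge 1/n$, $\EV{u} \le C\gamma_n$, and $u$ is independent of $X_{n+1}$. Call an active point \emph{accurate} if $|\hat{s}_i - s(X_i)| \le \gamma_n$. Let $E$ be the event that $G$ holds, the test point is accurate, and at most $n\gamma_n$ active points are not. Then $\P{E^c} \le C\gamma_n$.

Work on $E$. The segment $A(\sigma^0)$ is nonempty because $J \ge m$. Let $\hat{t}$ be its largest score. An accurate point with $|s(X_i)-\hat{t}|>\gamma_n$ belongs to $A(\sigma^0)$ if and only if $s(X_i) \le \hat{t}$. Since $\bar F$ is Lipschitz, there are at most $Cnu$ other active points. Hence $|D(\hat{t})-J| \le Cnu$. By \eqref{eq:J}, $|F(\hat{t})-\beta| \le Cu$, and by \eqref{eq:compare}, $|\bar{F}(\hat{t})-\bar{F}(\tau)| \le Cu$.

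Let $S = \{i \in [n+1] : s(X_i) \le \tau\}$. For an accurate point of $A(\sigma^0) \sd (S \cap I)$, the value $s(X_i)$ lies within $\gamma_n$ of $\hat{t}$, or between $\hat{t}$ and $\tau$. In both cases,
\begin{equation} \label{eq:band}
|\bar{F}(s(X_i)) - \bar{F}(\tau)| \le Cu.
\end{equation}
Thus $|A(\sigma^0) \sd (S \cap I)| \le Cnu$ on $E$, while off $E$ this number is at most $n+1$. Theorem~\ref{thm:plug}(b) applies with $\delta \le C\gamma_n$. It shows that $\hC$ and $\hC^{\mathrm{plug}}$ disagree about $k$ with probability at most $C\gamma_n\log(e/\gamma_n)$.

On $E$, the plug-in rule can disagree with the oracle only if \eqref{eq:band} holds for $i=n+1$. Since $\bar{F}(s(X_{n+1}))$ is uniform and independent of $u$, this has probability at most $C\,\EV{u} \le C\gamma_n$. Adding these bounds and $\P{E^c}$ completes the proof.
\end{proof}

\end{document}
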